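# Uniform Convergence for the Coulomb Kernel When the Target Vanishes: Corner Exponents and the Failure of the Rate 1/t

Claude

*Autonomous unpublished manuscript*

**Theorem 1 (Coulomb Flow; known, proof skipped)** *Let $T=\mathbb R^d/\mathbb Z^d$, and let $k$ solve $\nabla_x^2(-k(x,y))=\delta(x-y)-1$. Let the target $\nu\in C^{0,\alpha}(T)$, $0<\alpha\le1$, and the initial model $\mu_0$ be probability densities, with $\mu_0$ Hölder continuous and strictly positive. Then the gradient flow of $\frac12\iint k\rho\rho$,*
$$\partial_t\mu+\nabla\cdot(\mu E)=0,\qquad E=-\nabla\varphi,\qquad-\nabla^2\varphi=\rho:=\mu-\nu,\tag1$$
*has a unique bounded solution on $[0,\infty)$. It is Hölder continuous on bounded time intervals and is transported by the trajectories $\dot X_t=E(t,X_t)$. Further,*
$$\frac d{dt}\mu(t,X_t)=\mu(\nu-\mu),\qquad\frac d{dt}\int_T|E|^2=-2\int_T\mu|E|^2.\tag2$$

See [3, Section 2.3] and [4, Proposition 1.1, (1.6), Theorem 1.2]. These assumptions on $\nu$ and $\mu_0$ hold throughout, and $\|\cdot\|$ is the maximum norm on $T$. A set $S\subset[1,\infty)$ of times is *exceptional* if $\int_S dt/t<\infty$.

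For $0<\theta<\pi/2$, let $\gamma(\theta)>0$ be the degree of the positive homogeneous harmonic function that lives outside a circular cone of half-angle $\theta$ and vanishes on the cone. For $d=2$ we have $\gamma=\pi/(2\pi-2\theta)$. For $d=3$ we have $\gamma\to0$ as $\theta\to0$ [5].

**Theorem 2 (Lightning Rod)** *Let $d\in\{2,3\}$. Assume that $\Omega=\{\nu>0\}$ is convex, that $\overline\Omega$ lies in an open unit cube, and that $\nu(x)\ge c\,\mathrm{dist}(x,\Omega^c)^\alpha$ for some $c>0$. Assume further, for some $\theta$ and $h>0$:*

*(I) every point of $\overline\Omega$ is the vertex of a cone of half-angle $\theta$ which, cut off at radius $h$, lies in $\overline\Omega$;*

*(II) $\Omega$ lies in a cone of half-angle $\theta$ with vertex $z_0\in\partial\Omega$.*

*If $\gamma=\gamma(\theta)\le(4-d)/3$, then for every $\mu_0$ there is $c'>0$ such that, for every $\varepsilon>0$ and all $t$ outside an exceptional set,*
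$$c'\,t^{-\beta}\le\|\rho_t\|\le t^{-\beta+\varepsilon},\qquad\beta=\frac{\alpha}{\alpha+2-\gamma}.$$
*Under (I) alone, with any $\theta$, the upper bound holds with $\gamma$ replaced by $\min\{\gamma,(4-d)/3\}$.*

Conditions (I) and (II) hold for a convex polygon with smallest angle $2\theta$, and for the convex hull of a ball and a point. For a Lipschitz target as in the theorem, the exponent is $3/7$ on a square and $5/12$ on an equilateral triangle. It tends to $1/3$ on thin cones in space. Every convex $\Omega$ satisfies (I) for some $\theta$. Hence, over these convex targets and up to exceptional times, the worst-case exponent for $d=2,3$ is exactly
$$\frac{\alpha}{\alpha+(d+1)/2}.$$

Hochreiter and Obermayer [1] derive the Poisson equation for $k$ from the requirement of uniform convergence, and [2] states the rate $1/t$ for the density difference. For the flow (1), where the target is held fixed, Theorem 2 shows how far from $1/t$ this kernel can be. Theorem 3 treats arbitrary Hölder targets, and Theorem 4 shows that a power of $t$ can be lost even for a $C^\infty$ target.

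The closest later work concerns targets bounded away from zero. For these, Boufadène and Vialard [3] prove exponential decay of the energy, and Chizat, Colombo, Colombo and Fernández-Real [4] prove exponential uniform convergence. For targets with zeros, [4] proves weak-\* convergence without a rate. It also observes numerically that $\min\mu_t$ has order $1/t$ and that exponential decay is lost. Shu and Tadmor [6] obtain algebraic equilibration rates under radial confinement in $\mathbb R^d$. We know of no earlier uniform rate for (1) when the target has zeros. The concentration of a static field at a tip is classical [5].

**Proof.** Constants $c,C>0$ may depend on $\nu$, $\mu_0$ and fixed exponents, but not on the time or on the length scale $R$ below. Times are large. We write $\langle f\rangle_B$ for the mean of $f$ over $B$.

**STEP 1 — Estimates for every target in every dimension.**

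By (2), $(1/\mu)'=1-\nu/\mu\le1$ along trajectories. With $s=t+1/\min\mu_0$ we therefore have $\sigma:=\mu-1/s\ge0$. Put $D(t)=\int\sigma|E|^2$. Then (2) gives $(s^2\int|E|^2)'=-2s^2D$, and so
$$\|E_t\|_{L^2}\le\frac Ct,\qquad\int_t^\infty\!\!\int_T\mu|E|^2\le\frac C{t^2},\qquad\int_1^\infty t^2D\,dt<\infty.\tag3$$
In particular, $\{t: D(t)\ge ct^{-3}\}$ is exceptional for every $c>0$.

Take a trajectory $X$ and $0<L\le t$. Let $\omega=\max_{t-L\le u\le t}|\nu(X_u)-\nu(X_t)|$. We claim
$$-\omega-\frac{C\log t}L\le\rho(t,X_t)\le\omega+\frac1L.\tag4$$
Write $y(u)=\mu(u,X_u)$. The function $z=y-\nu(X_t)-\omega$ satisfies $z'\le-z^2$ where it is positive, which gives the upper bound.

For the lower bound put $n=\nu(X_t)-\omega$. If $nL\le2\log t$, it follows from $y\ge0$. Otherwise $(1/y)'\le1-n/y$ gives $1/y(t)\le1/n+st^{-2}$, so $y(t)\ge n-C/t$. This proves (4).

Only motion inside $\{\nu>0\}$ contributes to $\omega$:
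$$\omega\le C\Big(\int_{t-L}^t|E(u,X_u)|\,\mathbf 1_{\nu(X_u)>0}\,du\Big)^\alpha.\tag5$$
If $\nu(X)>0$ throughout $[u,t]$, this is Hölder continuity. Otherwise compare each of $\nu(X_u)$ and $\nu(X_t)$ with the nearest zero along the path.

The interior gradient estimate for the Poisson equation reads, for $0<\ell\le1$,
$$|E(x)|\le C\big(\ell\|\rho\|+\ell^{-1}\langle|\varphi|\rangle_{B(x,\ell)}\big).\tag6$$
Subtracting a constant from $\varphi$ and using Poincaré's inequality and (3), we get
$$\|E_t\|\le C\big(\ell\|\rho_t\|+\ell^{-d/2}t^{-1}\big).\tag7$$
Since $\rho$ is bounded, $\|E_t\|\le Ct^{-2/(d+2)}$. Now (4) and (5) with $L=t^{1/(d+2)}$ show that $\|\rho_t\|\to0$.

**STEP 2 — Deep inside $\Omega$ the potential is almost constant.**

We view all functions as periodic on $\mathbb R^d$ and choose the origin so that $B(0,2a)\subset\Omega$, with $a\le1/4$. Then $|x|<2$ on $\overline\Omega$. We normalize $\langle\varphi\rangle_{B(0,a)}=0$ and put $K_R=(1-R)\overline\Omega$.

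For $x\in\overline\Omega$ and $0<\lambda\le1$, convexity gives $B((1-\lambda)x,2a\lambda)\subset\Omega$. So there is $c_0>0$ with
$$\nu\ge4c_0\lambda^\alpha\quad\text{on }B_\lambda:=B((1-\lambda)x,a\lambda).$$
Fix a small $R_0$. Call $(t,R)$ *admissible* if $R\le R_0$ and $\|\rho_t\|\le c_0R^\alpha$.

Because $\nu$ has a zero, $1/s\le\|\rho_t\|$. For an admissible pair we thus have $\sigma\ge2c_0\lambda^\alpha$ on $B_\lambda$ whenever $\lambda\ge R$. Consequently
$$\Big|\frac d{d\lambda}\langle\varphi\rangle_{B_\lambda}\Big|\le C\langle|E|\rangle_{B_\lambda}\le C(D\lambda^{-d-\alpha})^{1/2}.$$
Integrating from $R$ to $1$, and using $d+\alpha>2$, we obtain
$$|\langle\varphi\rangle_{B(y,aR)}|\le CR^{\alpha+2}\Big(\frac D{R^{3\alpha+d+2}}\Big)^{1/2}\qquad\text{for all }y\in K_R.\tag8$$

We also need the mean value inequality. For $0\le r'\le r$, where $r'=0$ stands for the value at $x$,
$$\langle\varphi\rangle_{B(x,r')}-\langle\varphi\rangle_{B(x,r)}\le Cr^2\langle\rho_+^3\rangle_{B(x,r)}^{1/3}.\tag9$$
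Indeed, the left side is the integral of $\rho$ against a nonnegative function bounded by the Green function of $B(x,r)$ with pole $x$. This Green function lies in $L^{3/2}$. The same inequality holds for $(-\varphi,-\rho)$.

**STEP 3 — The lower bound.**

Suppose that $(t,R)$ is admissible and $D(t)\le R^{3\alpha+d+2}$. We show that $R^{\alpha+2-\gamma}\ge c/t$.

At a minimum point $x_0$ of $\varphi$ we have $\rho\le0$, so $x_0\in\Omega$. Let $\psi=\varphi-\varphi(x_0)\ge0$. By (9), $\langle\psi\rangle_{B(x_0,3R)}\le CR^{\alpha+2}$. This ball contains $B((1-R)x_0,aR)$, so (8) gives $|\varphi(x_0)|\le CR^{\alpha+2}$.

Next apply (8) and (9) at $y=(1-R)z_0$. Since $B(z_0,R)\subset B(y,3R)$ and $\psi\ge0$,
$$\langle\psi\rangle_{B(z_0,R)}\le CR^{\alpha+2}.\tag{10}$$

Let $V$ be $B(z_0,r_0)$ minus the closed cone in (II), where $r_0$ is fixed so small that $\nu=0$ on $V$. Let $H$ be the harmonic function of degree $\gamma$ belonging to this cone. The function $v=(r_0^2-|x-z_0|^2)H$ vanishes on $\partial V$ and satisfies $-\nabla^2v=(2d+4\gamma)H\le C$. On the other hand, $-\nabla^2\psi=\mu\ge1/s$ in $V$. The maximum principle gives $\psi\ge cv/t$ in $V$, so the left side of (10) is at least $cR^\gamma/t$. This proves the claim.

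Now take $R=\kappa t^{-1/(\alpha+2-\gamma)}$ with a sufficiently small constant $\kappa$. If $\|\rho_t\|\le c_0\kappa^\alpha t^{-\beta}$, the claim forces
$$D(t)>R^{3\alpha+d+2}\ge R^{3(\alpha+2-\gamma)}=ct^{-3},$$
where we used $\gamma\le(4-d)/3$. By Step 1 these times are exceptional.

**STEP 4 — Excess density requires fast motion.**

Condition (II) is not used from here on. Let $p=\rho\,\mathbf 1_{\rho>4/t}$ and
$$N(t)=\int_Tp^3\big(p^{2/\alpha}+\mathrm{dist}(x,\Omega)^2\big)dx,\qquad G(t)=t^{-3}+D(t)+N(t).$$
We claim
$$\int_\tau^{2\tau}G\,dt\le C\tau^{-2}.\tag{11}$$
By (3), only $N$ needs an argument. For a trajectory $X$, let $f^*$ be the uncentered Hardy–Littlewood maximal function of $f(u)=|E(u,X_u)|\mathbf 1_{u\ge\tau/2}$.

Suppose that $\tau\le t\le2\tau$ and $p=p(t,X_t)>0$. Apply (4) with $L=2/p<t/2$. It gives $\omega\ge p/2$. So during $[t-L,t]$ the path has length at least $cp^{1/\alpha}$, and it meets $\Omega$. Its length is at most $Lf^*(t)$, whence
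$$p^2\big(p^{2/\alpha}+\mathrm{dist}(X_t,\Omega)^2\big)\le Cf^*(t)^2.$$
Since $p\le\mu$, it follows that $N(t)\le C\int f^*(t)^2\,d\mu_0(X_0)$. The $L^2$ maximal theorem bounds $\int_\tau^{2\tau}N$ by $C\int_{\tau/2}^\infty\int\mu|E|^2$, and (3) gives (11).

**STEP 5 — A barrier bounds the potential near $\Omega$ from above.**

Fix $0<g<\min\{\gamma,(4-d)/3\}$. For an admissible pair $(t,R)$ put
$$m=\alpha+2-g,\qquad q=3+\frac2\alpha,\qquad\eta=\frac{G(t)^{1/3}}{R^m},\qquad\zeta=\eta^{3/q}+\eta^{3/2}.$$
Then $\eta\le\zeta$ and $1/t\le\eta R^m$. Since $3m\ge3\alpha+d+2$, also $G\le\eta^3R^{3\alpha+d+2}$. The aim of this step is
$$\varphi(x)\le C\zeta R^{\alpha+2}\qquad\text{if }\mathrm{dist}(x,\Omega)\le3R.\tag{12}$$

*The sources.* We have $\rho_+\le p+4/t$ and $\int p^q\le G$. On any ball $B$ of radius comparable to $R$, Hölder's inequality therefore gives
$$\langle\rho_+^3\rangle_B^{1/3}\le C(GR^{-d})^{1/q}+4/t\le C\zeta R^\alpha.\tag{13}$$
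Together with (8) and (9), this proves (12) for $x\in K_R$.

Put $\delta(x)=R+\mathrm{dist}(x,\Omega)$ and $B_x=B(x,a\delta(x)/2)$. Then
$$\varphi(x)-\langle\varphi\rangle_{B_x}\le C\zeta R^m\delta(x)^g.\tag{14}$$
If $\mathrm{dist}(x,\Omega)\le R$, this follows from (9) and (13). Otherwise $\mathrm{dist}(\cdot,\Omega)\ge\delta(x)/4$ on $B_x$, so $\langle p^3\rangle_{B_x}\le CG\delta(x)^{-d-2}$. The right side of (9) is then at most $CG^{1/3}\delta(x)^{(4-d)/3}$, and (14) follows again.

*The barriers.* The part of the unit sphere outside a cone of half-angle $\theta$ has first Dirichlet eigenvalue $\gamma(\gamma+d-2)$. Since $g<\gamma$, the problem
$$-\Delta_{S^{d-1}}\Theta-g(g+d-2)\Theta=1,\qquad\Theta=1\text{ on the boundary},$$
has a bounded solution $\Theta\ge1$ there. Extend it by $1$ to the whole sphere. For a cone with vertex $z$, the suitably rotated function $w(x)=|x-z|^g\,\Theta\big(\frac{x-z}{|x-z|}\big)$ satisfies $-\nabla^2w=|x-z|^{g-2}$ outside the cone.

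Let $\mathcal W$ be the compact family of these functions for all cones which, cut off at radius $h/2$, lie in $K_{2R}$. By (I), every $z\in K_{2R}$ occurs as a vertex.

*The comparison.* Fix $\delta_0$ smaller than a quarter of the distance between the periodic copies of $\Omega$, and let $3R_0\le\delta_0$. Let $P$ be the closure of the set of points outside $K_R$ and within distance $\delta_0$ of our copy of $\Omega$. As $K_{2R}+B(0,2aR)\subset K_R$,
$$a\delta(x)\le\mathrm{dist}(x,K_{2R})\le4\delta(x)\qquad\text{on }P.\tag{15}$$
Let $A$ be the maximum of $\varphi(x)/w(x)$ over $x\in P$ and $w\in\mathcal W$. By (15), it suffices for (12) to show $A\le C\zeta R^m$.

We may assume $A\ge C'\zeta R^m$ with a large constant $C'$. Let the maximum be attained at $x$ and $w$, with vertex $z$, and write $\delta=\delta(x)$. This $w$ minimizes $w(x)$ over $\mathcal W$, so (15) gives $|x-z|\le C\delta$. We distinguish two cases, according to a small constant $\delta_1$.

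(a) $\delta\ge\delta_1$. Poincaré's inequality and (3) give $\langle\varphi\rangle_{B_x}\le C/t$. By (14), $\varphi(x)\le C\zeta R^m$. Since $w(x)\ge c$, we get $A\le C\zeta R^m$.

(b) $\delta<\delta_1$. For small $\delta_1$, the ball $B_x$ lies in $P\cup K_R$ and in $B(z,h/2)$. It misses $K_{2R}$, so it lies outside the cone of $w$. Therefore $\langle w\rangle_{B_x}\le w(x)-c\delta^g$.

Moreover $\varphi\le Aw$ on $B_x$. On $P$ this is the definition of $A$. On $K_R\cap B_x$ it follows from (12), from $w\ge cR^g$, and from the choice of $C'$. Now (14) gives
$$Aw(x)=\varphi(x)\le Aw(x)-cA\delta^g+C\zeta R^m\delta^g.$$
Again $A\le C\zeta R^m$, and (12) is proved.

**STEP 6 — The field in $\Omega$.**

Let $(t,R)$ be admissible, $x\in\Omega$ and $y=(1-R)x$. By (8), (9) and (13),
$$\langle\varphi\rangle_{B(y,3R)}\ge-C\zeta R^{\alpha+2}.$$
With (12) this yields $\langle|\varphi|\rangle_{B(y,3R)}\le C\zeta R^{\alpha+2}$. The ball contains $B(x,R)$. Hence (6) with $\ell=\lambda R$ gives
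$$\sup_\Omega|E_t|\le CR^{\alpha+1}\big(\lambda+\lambda^{-d-1}\zeta\big)\qquad\text{for all }0<\lambda\le1.\tag{16}$$

**STEP 7 — Conclusion.**

Fix a small $\varepsilon>0$. Put $r=t^{-1/m}$ and $L_*=r^{-\alpha}=o(t)$. Call $t$ *good* if
$$\int_{t-L_*}^tG\le L_*\,t^{-3+\varepsilon}.$$
By (11), Fubini's theorem and Markov's inequality, the other times in $[\tau,2\tau]$ have measure at most $C\tau^{1-\varepsilon}$. They form an exceptional set.

Fix $0<\xi<\alpha\varepsilon$ with $2\xi(d+2)\le3\varepsilon/q$, and let $t$ be good and large. Suppose that $R\ge rt^\varepsilon$ and that $(u,R)$ is admissible for all $u$ in an interval $[t',t]\subset[t-L_*,t]$. Put $L=R^{-\alpha}t^\xi$ and take $u\in[t'+L,t]$.

Since $3m-\alpha\ge4$, the mean of $\eta^3$ over $[u-L,u]$ is at most
$$\frac{L_*}L\,t^{-3+\varepsilon}R^{-3m}\le t^\varepsilon(r/R)^{3m-\alpha}\le t^{-3\varepsilon}.$$
By Jensen's inequality the mean of $\zeta$ is at most $2t^{-3\varepsilon/q}$. So (16) with $\lambda=t^{-2\xi}$ gives $\int_{u-L}^u\sup_\Omega|E|\le CRt^{-\xi}$. By (4) and (5),
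$$\|\rho_u\|\le CR^\alpha\big(t^{-\alpha\xi}+t^{-\xi}\log t\big)\le c_0\big(Rt^{-\xi/2}\big)^\alpha.$$
Thus $(u,Rt^{-\xi/2})$ is admissible on $[t'+L,t]$.

By Step 1 we can start with $R=R_0$ and $t'=t-L_*$. Each repetition uses up time $L\le L_*t^{\xi-\alpha\varepsilon}=o(L_*)$. After at most $\lceil2/\xi\rceil$ repetitions we reach $R<rt^\varepsilon$. Hence $\|\rho_t\|\le c_0t^{-\alpha/m+\alpha\varepsilon}$. Since $g$ may be arbitrarily close to $\min\{\gamma,(4-d)/3\}$ and $\varepsilon$ arbitrarily small, the upper bound follows. ∎

**Theorem 3 (Arbitrary Targets)** *Let $d\ge1$, and let $\nu$ and $\mu_0$ be as in Theorem 1.*

*(a) For every $\varepsilon>0$ and all $t\ge2$,*
$$\|\rho_t\|\le C\,t^{-\alpha/(\alpha+1+d/2)+\varepsilon}.$$
*For $d=1$ we have $\|\rho_t\|\le C(\log t/t)^{\alpha/(\alpha+1)}$.*

*(b) If $\{\nu=0\}$ has positive measure, then for every $\Lambda>0$ the set $\{t\ge1:\|\rho_t\|\le\Lambda/t\}$ has finite Lebesgue measure.*

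*(c) Let $\beta_d$ be the supremum of all $b$ such that $\|\rho_t\|=O(t^{-b})$ for every $\nu\in C^{0,\alpha}$ and every $\mu_0$. Then*
$$\beta_1=\frac\alpha{\alpha+1},\qquad\beta_2\le\frac\alpha{\alpha+3/2},\qquad\beta_d\le\frac\alpha{\alpha+2}\quad(d\ge3).$$

For arbitrary targets in dimension $d\ge2$, a gap remains between (a) and (c).

**Proof.**

**Ad (a):** Suppose that $\|E_t\|\le Ct^{-v}$ with $0<v\le1$. Then (4) and (5) with $L=(t^{\alpha v}\log t)^{1/(\alpha+1)}$ give
$$\|\rho_t\|\le C(t^{-v}\log t)^{\alpha/(\alpha+1)}.\tag{17}$$
Conversely, if $\|\rho_t\|\le Ct^{-b}$ with $0\le b<1$, then (7) allows $v=(2+bd)/(d+2)$. Start at $b=0$ and iterate, absorbing each logarithm into an arbitrarily small power. The map $b\mapsto\frac\alpha{\alpha+1}\cdot\frac{2+bd}{d+2}$ is a contraction with fixed point $\alpha/(\alpha+1+d/2)$. This proves the first bound.

For $d=1$, equation (1) says that $\partial_tE+\mu E$ does not depend on $x$. Thus $e=sE$ satisfies
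$$\partial_te+\sigma e=j(t),\qquad\int_Te=0,\qquad j=\int_T\sigma e.\tag{18}$$
Since $\min e\le0\le\max e$, we have $(\max e)'\le j\le(\min e)'$ for almost every $t$. So the oscillation of $e$ does not increase, and $|e|\le C$. Now use (17) with $v=1$.

**Ad (b):** Let $Z=\{\nu=0\}$. Choose a smooth $0\le\chi\le1$ with compact support in $\{\nu>0\}$ such that $|\{\nu>0,\ \chi<1\}|\le|Z|/(4\Lambda)$. If $t$ is large and $\|\rho_t\|\le\Lambda/t$, then $\sigma\ge c$ on the support of $\chi$, and $\rho\ge1/(2t)$ on $Z$. Hence
$$\frac{|Z|}{4t}\le\int(1-\chi)\rho=\int\nabla\chi\cdot E\le CD^{1/2}.$$
So $t^2D\ge c$ at these times, and (3) applies.

**Ad (c):** For $d=2,3$, let $\theta\to0$ in Theorem 2. For $d>3$, use data that depend on three coordinates only.

For $d=1$, let $\nu$ be proportional to $\mathrm{dist}(x,\Omega^c)^\alpha$, where $\Omega$ is an interval of length $1/2$. Outside $\Omega$ we have $\partial_xE\ge1/s$, so $|E|\ge c/t$ at one endpoint. Put $R=t^{-1/(\alpha+1)}$ and suppose $\|\rho_t\|\le\kappa R^\alpha$ with small $\kappa$. At the points of $\Omega$ whose distance from that endpoint lies in $[R,2R]$, we then have $|E|\ge c/(2t)$ and $\sigma\ge cR^\alpha$. So $D\ge ct^{-3}$, and such times are exceptional. Together with (a), this determines $\beta_1$. ∎

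**Theorem 4 (Smooth Targets)** *Let $d=1$, and define the mean error*
$$M(\tau)=\Big(\frac1\tau\int_\tau^{2\tau}\|\rho_t\|^{5/2}dt\Big)^{2/5}.$$

*(a) If $\nu\in C^4$, then $M(\tau)=O(\tau^{-4/5+\varepsilon})$ for every $\mu_0$ and every $\varepsilon>0$.*

*(b) There is a target $\nu\in C^\infty$ such that, for every $\mu_0$ and every $b>4/5$, $M(\tau)$ is not $O(\tau^{-b})$. In particular, $\|\rho_t\|$ is not $O(t^{-b})$.*

Data depending on one coordinate turn (b) into an example in every dimension.

**Proof.** We use $e$ and $j$ from (18). If $\nu>0$ everywhere, then $\|\rho_t\|$ decays exponentially [4, Theorem 1.2]. So assume that $\nu$ has a zero.

**STEP 1 — A bound on the total current.**

Let $S(t)=\int\sigma|e|\ge|j|$, let $Q=\int e_+=\int e_-$, and let $P=|\{e>0\}|$. Since $|e|\le C$, both $P$ and $1-P$ are at least $cQ$. By (18), for almost every $t$,
$$Q'=-(1-P)\int\sigma e_+-P\int\sigma e_-\le-cQS.$$
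Near a zero of $\nu$ we have $\partial_xe\ge1-s\nu\ge1/2$ on an interval of length $c/s$, so $Q\ge c/s^2$. If $\nu$ vanishes on an interval, then $Q\ge c$. Therefore
$$\int_1^tS\le C\log t,\qquad\text{and}\qquad\int_1^\infty S<\infty\ \text{ if $\nu$ vanishes on an interval.}\tag{19}$$

**STEP 2 — Proof of (a).**

Let $F'=\nu$ on $\mathbb R$ and $J=j/s$. Along a trajectory, $\frac d{du}E=J-\nu E$. Hence $\dot X=\phi(u)-F(X)$ for a function $\phi$ with $\phi'=J$. This is the periodic counterpart of the quantile equation in [7].

Fix $1\le L\le t^{4/5}$ and put $\Delta=\int_{t-L}^t|J|$. Let $I_i$ be the range of $X$ during $[t-2^{-i}L,t]$, and let $n_i=\max_{I_i}\nu$.

The function $y(u)=\phi(t)-F(X_u)$ satisfies $|\dot X-y|\le\Delta$ and $y'=-\nu(X)\dot X$ on $[t-L,t]$. Suppose that $|y(u)|>2\Delta$. Then throughout $[t-L,u]$ the sign of $y$ is constant and $|y|\ge|y(u)|$, so $X$ moves monotonically with speed at least $|y(u)|/2$. It follows that
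$$|y|\le2\Delta+2^{i+2}|I_i|/L\quad\text{on }[t-2^{-i-1}L,t].$$
The oscillation of $y$ on this time interval equals $\int_{I_{i+1}}\nu$.

Since $|I_0|\le CL/t$, the function $\nu$ differs on $I_0$ from a cubic polynomial by at most $C(L/t)^4\le C/L$. On any interval, the maximum modulus of a cubic is at most a constant times its mean modulus. Thus
$$n_{i+1}|I_{i+1}|\le C_i\big(\Delta+|I_i|/L\big).$$
Let $i_0=\lceil1/\varepsilon\rceil$. There are three cases.

- Some $i\le i_0$ has $|I_i|\le\Delta L$. By Glaeser's inequality $|\nu'|^2\le2\|\nu''\|\nu$, the oscillation of $\nu$ on $I_{i+1}$ is at most $Cn_{i+1}^{1/2}|I_{i+1}|\le C\Delta L^{1/2}$.
- The first case fails, and some $i<i_0$ has $|I_{i+1}|\ge t^{-\varepsilon}|I_i|$. Then $n_{i+1}\le Ct^\varepsilon/L$.
- Both cases fail. Then $|I_{i_0}|\le C/t$, so $\nu$ oscillates by at most $C/t$ on $I_{i_0}$.

In each case we apply (4) on the corresponding time interval. As the trajectory was arbitrary, $\|\rho_t\|\le C(t^\varepsilon/L+\Delta L^{1/2})$.

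Let $J^*(t)$ be the sum of $L^{-1}\int_{t-L}^t|J|$ over the powers of two $L\in[1,t^{4/5}]$. Choosing $L$ comparable to $(t^{-2}+J^*)^{-2/5}$ gives
$$\|\rho_t\|^{5/2}\le Ct^{5\varepsilon/2}\big(t^{-2}+J^*(t)\big).$$
(For $J^*\ge1/2$ this holds because $\rho$ is bounded.) By (19), $\int_\tau^{2\tau}J^*\le C\tau^{-1}\log^2\tau$, and (a) follows.

**STEP 3 — A target with two unequal edges.**

Choose a smooth probability density $\nu$ that vanishes exactly on $[0,\frac12]\cup\{\frac34\}$. We require $\nu(x)=(x-\frac34)^2$ near $\frac34$, and, for small $x>0$,
$$\nu(-x)=\exp(-\exp(1/x)),\qquad\nu(\tfrac12+x)=\exp(-\exp(2/x)).$$
The unequal edges will force a persistent current through the zero at $\frac34$.

Put $\ell=\ell(t)=1/\log(3\log t)$ and $I(t)=[-\ell,\frac12+2\ell]$. Then $\nu\le t^{-3}$ on $I(t)$, and $\{\nu\le t^{-1/2}\}\setminus I(t)$ has measure $O(\ell^2)$.

Call $t$ *calm* if $S(t)\le1/t$. By (19), the other times in $[\tau,2\tau]$ have measure $o(\tau)$. Since $\int\rho|e|=s^{-1}\int|e|\,\partial_xe=0$, we have $\int\nu|e|=\int\mu|e|\le S+C/t$. So at calm times
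$$\int_{T\setminus I(t)}|e|=O(\ell^2).\tag{20}$$

By (18), $\partial_t|e|\le|j|-\sigma|e|$. Starting from a calm time in $[t/2,t]$ and using (19), we see that the left side of (20) tends to zero along all times. Hence $\int_{I(t)}e\to0$.

As $\partial_xe\ge1/2$ on $I(t)$, the field points outward at both ends of $I(t)$ from some time $t_0$ on. The intervals $I(t)$ shrink, so no trajectory enters them after $t_0$. A trajectory that is in $I(t)$ at time $t$ therefore satisfies $(1/\mu)'=1+O(u^{-2})$ for $t_0\le u\le t$. Thus $1/\mu=t+O(1)$, and
$$\sigma=O(t^{-2}),\qquad\partial_xe=1+O(1/t)\qquad\text{on }I(t).\tag{21}$$
The midpoint of $I(t)$ is $\frac14+\frac\ell2$. From $\int_Te=0$, (20) and (21) we get
$$e(t,\tfrac14)=-\ell/2+O(\ell^2)\qquad\text{at calm times.}\tag{22}$$

**STEP 4 — Conclusion.**

Suppose that $M(\tau)=O(\tau^{-b})$ with $b>4/5$. Then, for some $0<\eta\le1/10$,
$$\int_\tau^{2\tau}t\,\|\rho_t\|^{5/2}dt\le C\tau^{-2\eta}.$$

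For every $x$, the inequality $\partial_t|e|\le|j|-\sigma|e|$ and (19) give $\int_1^\infty(\sigma|e|)(t,x)\,dt\le C$. Let $W(t)$ be the sum of $(\sigma|e|)(t,\frac34+r)$ over the powers of two $r\in[1/\tau,1]$. Then $\int_\tau^{2\tau}W\le C\log\tau$.

For $t\in[\tau,2\tau]$, choose a power of two $r$ with $1\le r^2/(\tau^{2\eta}\|\rho_t\|)<4$. By Theorem 3(a), $1/s\le\|\rho_t\|\le Ct^{-1/3}$. Hence $1/\tau\le r=o(1)$ and $\sigma(t,\frac34+r)\ge r^2/2$. It follows that
$$|e(t,\tfrac34)|\le s\,r\|\rho_t\|+2W(t)/r^2.$$
Multiplying by $\|\rho_t\|$ and integrating, we obtain
$$\int_\tau^{2\tau}\|\rho_t\|\,|e(t,\tfrac34)|\,dt\le C\tau^{-\eta}.\tag{23}$$

Since $\|\rho_t\|\ge1/s$, the mean of $|e(t,\frac34)|$ over $[\tau,2\tau]$ is $O(\tau^{-\eta})$. Moreover, by (18) and (21),
$$\partial_t\big(e(t,\tfrac14)-e(t,\tfrac34)\big)=(\sigma e)(t,\tfrac34)+O(t^{-2}).$$
Here $\sigma(t,\frac34)\le\|\rho_t\|$. So, by (23), the difference converges to a limit $e_\infty$ with error $O(t^{-\eta})$.

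Consequently there are calm times $t\to\infty$ with $e(t,\frac14)=e_\infty+O(t^{-\eta})$. By (22), $e_\infty=0$, and then $\ell(t)=O(t^{-\eta})$ along these times. This contradicts the definition of $\ell$ and proves (b). ∎
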